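# The cost of additive scaling in the DIRECT algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** Finkel and Kelley showed that a large additive constant can stop DIRECT from dividing its best hypercube. We determine what this costs in function evaluations. Consider a Lipschitz function with minimum $f^*>0$, a balance parameter $0<\epsilon\le1$, and the version of DIRECT that divides at most one rectangle of each size per iteration. Suppose that ternary grid search needs $G$ points to reach the requested accuracy, and that its mesh is below an explicit threshold. Then DIRECT needs between $IG$ and $I\log(e/I)\,G$ evaluations, up to factors depending only on the dimension, where $I$ is an explicit integral involving $\epsilon f^*$. Both bounds are attained. Under a logarithmically stronger mesh condition we find the exact order for convex functions, and for a class containing the analytic functions with an interior global minimizer. It is $v\log(e/v)\,G$, where $v$ is the fraction of the domain on which $f\le(1+\epsilon)f^*$.

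**Keywords** DIRECT · Global optimization · Additive scaling · Evaluation complexity

## 1 Introduction

DIRECT [9] is a derivative-free method for global minimization over a box. It maintains a partition of the box into rectangles, samples their centers, and refines rectangles of several sizes in each iteration. A balance parameter $\epsilon$ excludes rectangles that promise too small a relative improvement.

We consider the problem
$$f^*=\min_{x\in\Omega}f(x),\qquad \Omega=[0,1]^n,$$
where $f$ has Euclidean Lipschitz constant $K>0$. Throughout, $f^*\ne0$, $0<\epsilon\le1$ and $\tau=\epsilon|f^*|$. Adding a constant to $f$ changes $\tau$, although the minimization problem stays the same.

Finkel and Kelley [4, Theorem 3.1] proved that once the side of a smallest hypercube with the best value $f_{\min}$ is below a multiple of $\epsilon|f_{\min}|/K$, that hypercube must wait until its neighbors have been refined. For sufficiently large $f^*$ it must wait for all larger rectangles [4, Theorem 3.2]. Liu [11] extended the study to linear scaling, and Žilinskas [14] gave a related argument in one dimension. Slow local refinement has since motivated many variants of the method [8, 12]. Finite-time upper bounds are known for a family of partition methods that includes DIRECT [1], and for the related method SOO [13]. To our knowledge, these works do not determine how the number of evaluations on a given function depends on $\tau$.

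We obtain two-sided estimates in terms of
$$I=\int_\Omega\Big(\frac{\tau}{f(x)-f^*+\tau}\Big)^n dx,\qquad v=\operatorname{vol}\{f\le f^*+\tau\}. \tag{1}$$
Let $N$ and $G$ be the costs of DIRECT and of ternary grid search for the same accuracy. Suppose that $f^*>0$, that ties are broken as in Sect. 2.2, and that the grid mesh is at most $\tau/(6K\sqrt n)$, a condition of the same form as that in [4]. Theorem 3.1 gives
$$I\ \lesssim\ N/G\ \lesssim\ I\log(e/I)$$
for every Lipschitz function. If the mesh is smaller by a further factor of order $\log^2(e/v)$, and $f$ is convex or satisfies a volume growth condition, Theorem 4.3 gives
$$N/G\ \asymp\ v\log(e/v).$$
The implied constants do not depend on the additive constant, on $\epsilon$, or on the accuracy. Theorem 4.4 shows that the two ends of the first estimate are attained by two functions whose errors $f-f^*$ agree within a factor $3/2$.

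An integral like $I$ governs the cost of certifying an optimum when $K$ is known. This was shown by Hansen, Jaumard and Lu [6] in one dimension and by Bachoc, Cesari and Gerchinovitz [2] in general, and our count of iterations in Theorem 3.1 follows that line of argument. The exact order needs a different tool, which describes how DIRECT advances on many sizes at once.

Section 2 fixes the algorithm and notation. Section 3 treats general Lipschitz functions, and Sect. 4 proves the exact results.

## 2 DIRECT

We write $X\lesssim Y$ if $X\le CY$, and $X\asymp Y$ if $X\lesssim Y\lesssim X$. Unless stated otherwise, $C$ depends only on $n$. We fix a global minimizer $x^*$ and put
$$F=f-f^*,\qquad g=F+\tau,\qquad V(s)=\operatorname{vol}\{F\le s\}.$$

### 2.1 Division

A rectangle $R$ has center $c_R$ and size $\alpha(R)$, the distance from $c_R$ to a vertex. The algorithm starts by sampling $c_\Omega$. To divide a rectangle with longest side $\xi$, it samples $c_R\pm\xi e_i/3$ for every longest direction $i$. It then trisects in these directions, always cutting the middle piece, in increasing order of $\min f(c_R\pm\xi e_i/3)$. Ties in this order are resolved by index.

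The outcome depends only on $R$ and $f$. The rectangles that can occur therefore form a fixed tree with root $\Omega$, and "rectangle" will mean a node of this tree. A rectangle is *current* if it belongs to the partition at the start of the iteration under discussion. The number of current rectangles equals the number of evaluations made so far.

A rectangle of volume $3^{-j}$ has *depth* $j$. If $j=nm+r$ with $0\le r<n$, it has $r$ sides of length $3^{-m-1}$ and $n-r$ sides of length $3^{-m}$. Its children have depth at most $n(m+1)$, and its size is
$$\alpha_j=\tfrac12\,3^{-m}\sqrt{n-8r/9}.$$
Thus $\alpha_{j+n}=\alpha_j/3$, $3^j\alpha_j^n\asymp1$, and $\theta:=\min_j\alpha_j/\alpha_{j+1}\in(1,3]$.

Rectangles of equal depth have disjoint interiors. Those of depth $nm$ are the $3^{nm}$ ternary cubes of *level* $m$, whose centers form a grid $\Gamma_m$. Every rectangle of depth at most $nm$ has its center in $\Gamma_m$. Summing geometric series gives, for $s,Y>0$ and $0<p\le1$,
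$$\sum_{j:\,\alpha_j\ge s}3^j\lesssim s^{-n},\qquad \sum_{j:\,3^j\le Y}\min\{3^j,pY\}\lesssim pY\log(e/p). \tag{2}$$

### 2.2 Selection

Let $f_{\min}$ be the best value at the start of an iteration, and put $z=f_{\min}-\epsilon|f_{\min}|$. Since $\epsilon\le1$, we have $z\ge f^*-\tau$.

**Definition 1** ([9]) A current rectangle $R$ is *potentially optimal* if, for some $\hat K>0$,
$$f(c_R)-\hat K\alpha(R)\le f(c_Q)-\hat K\alpha(Q)\quad\text{for all current }Q, \tag{3}$$
$$f(c_R)-\hat K\alpha(R)\le z. \tag{4}$$

Potentially optimal rectangles of equal size have equal center values. As in [5, 7], we divide exactly one of them, chosen arbitrarily, for each size at which there are any. The rule in [4, 9] divides all of them. The two rules agree when distinct centers have distinct values, which is the case after adding almost any linear function to $f$.

Taking $\hat K$ large shows that every iteration divides a largest rectangle, so $f_{\min}\to f^*$.

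We also need the slope comparison that underlies the theorems of [4]. If $R$ is potentially optimal, (4) gives $\hat K\ge(f(c_R)-z)/\alpha(R)$. Substituting in (3), we find
$$\frac{f(c_Q)-z}{\alpha(Q)}\ge\frac{f(c_R)-z}{\alpha(R)}\quad\text{for all current $Q$ with }\alpha(Q)\ge\alpha(R). \tag{5}$$
Since $f(c_R)-z\ge\epsilon|f_{\min}|$, it follows that whenever $\epsilon|f_{\min}|\ge\tau/2$,
$$\alpha(Q)\le\alpha(R)\Big(1+\frac{2(f(c_Q)-f_{\min})}{\tau}\Big)\quad\text{for all current }Q. \tag{6}$$

## 3 The parameter $\epsilon$

### 3.1 Measuring the effect of $\epsilon$

Call $x$ *$\delta$-optimal* if $F(x)\le\delta$, where $\delta>0$. We assume that $c_\Omega$ is not $\delta$-optimal. Suppose that DIRECT first samples a $\delta$-optimal point in iteration $T$, at evaluation $N$.

These numbers depend on how close the minimizers happen to lie to ternary grid points. To separate this from the effect of $\epsilon$, let $l\ge1$ be the first level at which $\Gamma_l$ contains a $\delta$-optimal point, and set
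$$h=3^{-l},\qquad G=h^{-n}.$$
If no global minimizer is a grid point, then $h\to0$ as $\delta\to0$, and the mesh conditions below hold for all small $\delta$.

Two examples, both consequences of Theorem 4.3, show what to expect. First, let $f=f_0+M$ with $M>0$, where $f_0$ is $C^2$, has minimum zero, and has only nondegenerate interior global minimizers. For $\epsilon M\le1$ we have $v\asymp(\epsilon M)^{n/2}$, and for small $h$
$$N/G\asymp(\epsilon M)^{n/2}\log\frac{e}{\epsilon M},$$
with constants depending on $f_0$. In two dimensions, the cost thus grows almost linearly with $M$ until it reaches the order of grid search.

Second, consider $1+\|x\|_1$ on $[-2,3]^4$, which was studied numerically in [4]. On the unit cube this is $1+5\sum_i|x_i-2/5|$. The least error on $\Gamma_m$ lies between $2\cdot3^{-m}$ and $10\cdot3^{-m}$, so $G\asymp\delta^{-4}$. Also $v\asymp\epsilon^4$. For $\delta$ below a small multiple of $\epsilon/\log^2(e/\epsilon)$, we obtain
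$$N\asymp(\epsilon/\delta)^4\log(e/\epsilon).$$

### 3.2 Additive scaling and the number of evaluations

The following theorem replaces the statement in [4] about the neighbors of one hypercube by an estimate for the whole search. When $f^*<0$, the value $f_{\min}$ may pass near zero early in the search. To allow for this, put $E=0$ if $f^*>0$, and $E=(K/|f^*|)^{2n}$ if $f^*<0$.

**Theorem 3.1** *If*
$$h\le\frac{\tau}{6K\sqrt n}, \tag{7}$$
*then*
$$12^{-n}\,IG\ \le\ N\ \lesssim\ I\log(e/I)\,G+E.$$
*The lower bound also holds when all tied rectangles are divided.*

*Proof* Put $\alpha_*=\alpha_{n(l-1)}=3h\sqrt n/2$, so that (7) reads $K\alpha_*\le\tau/4$. Some point of $\Gamma_{l-1}$ is within $\alpha_*$ of $x^*$, and this point is not $\delta$-optimal. Hence $\delta<\tau/4$.

*Step 1: the lower bound.* In iteration $T$, dividing some rectangle $R$ produces a $\delta$-optimal point. That point is not in $\Gamma_{l-1}$, so $\alpha(R)\le\alpha_*$. Consequently
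$$f_{\min}-f^*\le F(c_R)\le\delta+K\alpha_*\le\tau/2,$$
and $\epsilon|f_{\min}|\ge\tau/2$. By (6), every current $Q$ has $\alpha(Q)\le2\alpha_*g(c_Q)/\tau$. Thus $K\alpha(Q)\le g(c_Q)/2$, and so $g\ge g(c_Q)/2$ on $Q$. We conclude that, at the start of iteration $T$,
$$\alpha(Q)\le4\alpha_*\,g(x)/\tau\quad\text{for all current $Q$ and all }x\in Q. \tag{8}$$
The arithmetic–geometric mean inequality gives
$$\operatorname{vol}Q\le(2\alpha(Q)/\sqrt n)^n\le(12hg(x)/\tau)^n.$$
Summing over the current rectangles,
$$N\ge\sum_Q\int_Q\frac{dx}{\operatorname{vol}Q}\ge12^{-n}IG.$$
This step did not use the rule for ties.

*Step 2: the number of iterations.* Let $D$ be a cube of level $l$ with a $\delta$-optimal center. At the start of each of the first $T$ iterations, $c_D$ has not been sampled, so some ancestor $Q$ of $D$ is current. It satisfies $\alpha(Q)\ge\alpha_*/3$ and
$$\frac{g(c_Q)}{\alpha(Q)}\le\frac{\tau+\delta}{\alpha(Q)}+K\le\frac{4\tau}{\alpha_*}.$$
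A current rectangle $R$ minimizing $g(c_R)/\alpha(R)$ is potentially optimal: take $\hat K$ equal to this minimum and use $f^*-\tau\le z$. Each of these iterations therefore divides a rectangle $R$ with $g(c_R)\le4\tau\alpha(R)/\alpha_*$. On such a rectangle, $g\le5\tau\alpha(R)/\alpha_*$. Counting by depth and using (2),
$$T\le\sum_j3^j\operatorname{vol}\{g\le5\tau\alpha_j/\alpha_*\}\lesssim\int_\Omega\Big(\frac{\tau}{\alpha_*g}\Big)^n dx\lesssim IG. \tag{9}$$

*Step 3: from iterations to evaluations.* We prove that, for $0<p\le1$,
$$T\lesssim pG\quad\Longrightarrow\quad N\lesssim p\log(e/p)\,G+E. \tag{10}$$
Consider one of the first $T$ iterations in which $\epsilon|f_{\min}|\ge\tau/2$. Since $f_{\min}>f(c_D)$, the ancestor $Q$ from Step 2 has $f(c_Q)-f_{\min}\le K\alpha(Q)$. For any potentially optimal $R$, inequality (6) gives
$$\frac1{\alpha(R)}\le\frac1{\alpha(Q)}+\frac{2K}{\tau}<\frac4{\alpha_*}.$$
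Hence $R$ has depth less than $n(l+1)$. In $T$ iterations, at most $\min\{3^j,T\}$ rectangles of depth $j$ are divided, and each division costs at most $2n$ evaluations. By (2), these iterations cost $\lesssim p\log(e/p)\,G$.

If $f^*>0$, this accounts for all $T$ iterations. If $f^*<0$, the others are among the initial $T_0$ iterations in which $f_{\min}-f^*>|f^*|/2$. In each of those, a current rectangle containing $x^*$ has size greater than $|f^*|/(2K)$, and a largest rectangle is divided. So $T_0\lesssim(K/|f^*|)^n$ by (2). At most $nt$ depths are present in iteration $t$, so the initial iterations cost $\lesssim T_0^2\lesssim E$.

This proves (10). Taking $p=I$ and using (9) completes the proof. ∎

For fixed $F$, the integral $I$ is nondecreasing in $\tau$ and tends to $1$ as $\tau\to\infty$. The theorem therefore follows the transition to grid search described in [4, Theorem 3.2]. It also shows that for every fixed $\tau>0$, however small, the saving over grid search stays bounded as $h\to0$.

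## 4 The exact cost

Step 2 used only one division per iteration. To close the logarithmic gap we must take all of them into account.

### 4.1 Dividing many sizes at once

Call $\psi:[0,\infty)\to[0,\infty)$ *admissible* if it is concave and nondecreasing, $\psi(\tau)=1$, and its right derivative at $g(c_R)$ is positive for every rectangle $R$. Put $u=\psi\circ g$, so that $u\ge u(x^*)=1$, and let $\Lambda>0$ be a Lipschitz constant for $u$. For $\beta>1$ and $a>0$ define
$$\pi(R)=\frac{\alpha(R)}{u(c_R)^{1/\beta}},\qquad \mathcal P(a)=\{R:\pi(R)>a\}.$$
Priorities of a similar form drive algorithms based on statistical models [3]. Here they serve only in the analysis.

The set $\mathcal P(a)$ is finite. We denote its part of depth $j$ by $\mathcal P_j(a)$, and call a set *cleared* when all its members have been divided. With $\chi(s)=\log s-1+1/s$, put
$$\sigma=\min\{\chi(\theta),\chi(1/\theta)\}\in(0,\tfrac12),\qquad\gamma=\sigma(\beta-1)/\beta .$$

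**Lemma 4.1** *Suppose that $\Lambda a\le1-1/\theta$.*

(i) *The set $\mathcal P(a)$ is cleared within $|\mathcal P(a)|$ iterations.*

(ii) *Once $\mathcal P(e^\gamma a)$ is cleared, $\mathcal P(a)$ is cleared within $\max_j|\mathcal P_j(a)\setminus\mathcal P_j(e^\gamma a)|$ further iterations.*

*Proof* The function $\chi$ decreases on $(0,1]$ and increases on $[1,\infty)$. Hence, for $s\ge\theta$ or $0<s\le1/\theta$,
$$1+\beta(s-1)=s\big(1+(\beta-1)(1-1/s)\big)\le s^\beta e^{-(\beta-1)\chi(s)}\le s^\beta e^{-\beta\gamma}. \tag{11}$$

First, let $R$ have the lowest center value among the current rectangles of its size, and suppose that $\pi(Q)\le e^\gamma\pi(R)$ for all current $Q$. We claim that $R$ is potentially optimal. Put $q=\beta u(c_R)/\alpha(R)$. For a current $Q$ of a different size, (11) gives
$$u(c_R)+q(\alpha(Q)-\alpha(R))\le\Big(\frac{\alpha(Q)}{e^\gamma\pi(R)}\Big)^\beta\le u(c_Q).$$
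The inequality between the outer terms also holds when the sizes are equal. Let $p>0$ be the right derivative of $\psi$ at $g(c_R)$. By concavity,
$$\psi(y)\le u(c_R)+p\,(y-g(c_R))\quad\text{for all }y\ge0.$$
Taking $y=g(c_Q)$ yields (3) with $\hat K=q/p$. Taking $y=0$ yields $p\,g(c_R)\le u(c_R)\le q\alpha(R)$. Thus $f(c_R)-\hat K\alpha(R)\le f^*-\tau\le z$, which proves the claim.

Second, the parent $P$ of any $R\in\mathcal P(a)$ lies in $\mathcal P(e^\gamma a)$. To see this, put $w=(\alpha(R)/a)^\beta>u(c_R)\ge1$ and $s=\alpha(P)/\alpha(R)\ge\theta$. Then
$$\Lambda\alpha(P)\le(1-1/\theta)\,s\,w^{1/\beta}\le(s-1)w.$$
By (11),
$$u(c_P)\le u(c_R)+\Lambda\alpha(P)<w(1+\beta(s-1))\le\big(\alpha(P)/(e^\gamma a)\big)^\beta .$$

To prove (i), note that $\mathcal P(a)$ contains the ancestors of its members. Until it is cleared, it therefore has a current member. Among the current rectangles of greatest priority, one has the lowest value for its size, and it is potentially optimal by the claim. So each iteration divides a member of $\mathcal P(a)$.

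In (ii), every undivided member of $\mathcal P(a)$ is current, and every current rectangle has priority at most $e^\gamma a$. By the claim, each iteration divides a member of every $\mathcal P_j(a)$ that is not yet cleared. ∎

We now choose $\beta$ so that many depths contribute about equally to $\mathcal P(a)$. Let $H(w)=\operatorname{vol}\{u\le w\}$.

**Lemma 4.2** *Let $0<\nu\le1$ and $L=\log(e/\nu)$. Assume one of the following.*

(a) *$H(w)=\min\{1,\nu(w-1)^n\}$ for $w\ge2$, and $\beta=1+1/L$.*

(b) *$H(w)\asymp\min\{1,\nu w^d\}$ for $w\ge2$, where $0<d<n$, and $\beta=n/d$.*

*There are $\nu_0,c_0\in(0,1)$ such that, if $\nu\le\nu_0$ and $a\le c_0/(\Lambda L^2)$, then $|\mathcal P(a)|\asymp\nu La^{-n}$ and $\mathcal P(a)$ is cleared within $\lesssim\nu a^{-n}$ iterations.*

*In particular, there is $C_0$ such that, if $\nu\le\nu_0$ and $t\ge C_0\nu(\Lambda L^2)^n$, the first $t$ iterations use $\gtrsim tL$ evaluations. In case (b), all constants may also depend on $d$ and on the constants in the assumption.*

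*Proof* In both cases
$$H(2s^\beta)\lesssim\nu s^n\quad(s\ge1),\qquad H(s^\beta/2)\gtrsim\nu s^n\quad(4\le s\le\nu^{-1/n}). \tag{12}$$
This is immediate in case (b). In case (a), use $s\le s^\beta\le es$ for $1\le s\le\nu^{-1/n}$, and $H\le1$ for larger $s$.

*Counting.* Let $\Lambda b\le1/4$, $\alpha_j>b$ and $w=(\alpha_j/b)^\beta$. On a rectangle $R$ of depth $j$,
$$|u-u(c_R)|\le\Lambda\alpha_j\le\Lambda b\,w. \tag{13}$$
The members of $\mathcal P_j(b)$ therefore lie in $\{u\le2w\}$. There are none if $\alpha_j\le b$. By (12) and (2),
$$|\mathcal P_j(b)|\lesssim\min\{3^j,\nu b^{-n}\},\qquad|\mathcal P(b)|\lesssim\nu Lb^{-n}. \tag{14}$$

For the lower count, take $b=a$ and $j=nm$ with $4a\le\alpha_j\le a\nu^{-1/n}$. By (13), every cube of level $m$ that meets $\{u\le w/2\}$ belongs to $\mathcal P(a)$. There are at least $3^jH(w/2)\gtrsim\nu a^{-n}$ such cubes.

We check that there are $\gtrsim L$ such levels $m\ge0$. For small $\nu_0$ we have $H(2)<1$, so $\Lambda\sqrt n>1$. The set $\{u\le2\}$ then contains a cube of side $1/(\Lambda\sqrt n)$ containing $x^*$, whence $\nu\gtrsim\Lambda^{-n}$. Thus $a\nu^{-1/n}\le\alpha_0$ for small $c_0$. The number of levels is then at least $\log_3(\nu^{-1/n}/4)-1$, which is $\gtrsim L$ for small $\nu_0$.

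*Clearing.* Put $b_k=e^{k\gamma}a$, and let $k_1$ be the first index with $b_{k_1}\ge La$. For $k\le k_1$ we have $b_k\le2La$. If $c_0$ is small, this gives
$$\Lambda b_k\le\min\{1-1/\theta,\ 1/(8L)\}.$$
By Lemma 4.1(i) and (14), $\mathcal P(b_{k_1})$ is cleared within $\lesssim\nu L(La)^{-n}\le\nu a^{-n}$ iterations. Put $\mathcal B_{jk}=\mathcal P_j(b_k)\setminus\mathcal P_j(b_{k+1})$. By Lemma 4.1(ii), it remains to show that
$$\sum_{0\le k<k_1}\max_j|\mathcal B_{jk}|\lesssim\nu a^{-n}. \tag{15}$$
In case (b), $\gamma$ is a positive constant, and (15) follows by summing the first bound in (14).

In case (a), $\gamma=\sigma/(L+1)$. Put $w=(\alpha_j/b_k)^\beta$. A member $R$ of $\mathcal B_{jk}$ has $e^{-\sigma/L}w\le u(c_R)<w$. By (13),
$$\Big(1-\frac5{8L}\Big)w\le u\le\Big(1+\frac1{8L}\Big)w\quad\text{on }R. \tag{16}$$

Consider first the pairs $(j,k)$ with $w\ge8$. The lower end of (16) is then at least $3$. On $[2,\infty)$, $H$ is absolutely continuous and $H'(y)\le2nH(y)/y$ almost everywhere. The set described by (16) therefore has volume $\lesssim H(2w)/L$, and (12) gives $|\mathcal B_{jk}|\lesssim\nu b_k^{-n}/L$. Since $\sum_ke^{-nk\gamma}\lesssim L$, these pairs contribute $\lesssim\nu a^{-n}$ to (15).

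For pairs with $w<8$, the members of $\mathcal B_{jk}$ lie in $\{u\le16\}$ and have size greater than $a$. The families $\mathcal B_{jk}$ are pairwise disjoint, so these pairs contribute at most $\sum_{\alpha_j>a}3^jH(16)\lesssim\nu a^{-n}$. This proves (15).

For the last assertion, write the bound on the clearing time as $C\nu a^{-n}$, and choose $a$ to make it equal to $t$. If $C_0=Cc_0^{-n}$, this $a$ is in the allowed range. The first $t$ iterations then divide at least $|\mathcal P(a)|\gtrsim tL$ rectangles. ∎

### 4.2 Convex functions and functions with volume growth

We say that $f$ satisfies the *volume growth condition* if, for some $A\ge1$ and $0<d<n$,
$$V(\lambda s)\le A\lambda^dV(s)\quad\text{for all }s>0,\ \lambda\ge1. \tag{17}$$
This condition is unaffected by additive scaling, and it allows any number of local minima. It holds with $d=n/p$ if there are finitely many global minimizers and $F$ is comparable to the $p$th power of the distance to them, where $p>1$.

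It also holds if $f$ is real analytic near $\Omega$ and has an interior global minimizer. Indeed, unless $f$ is constant, $V(s)\sim Cs^d\log^{m-1}(1/s)$ as $s\to0$, for some $C,d>0$ and some integer $m\ge1$ [10, Sect. 3]. Taylor's theorem at the minimizer bounds $V(s)$ below by a multiple of $s^{n/2}$ for small $s$, so $d\le n/2$.

**Theorem 4.3** *Suppose that $f$ is convex or satisfies (17), and put $L=\log(e/v)$. There is $c_1>0$ such that, if*
$$h\le\frac{c_1\tau}{KL^2}, \tag{18}$$
*then*
$$T\asymp vG,\qquad vLG\ \lesssim\ N\ \lesssim\ vLG+E.$$
*In particular, $N\asymp v\log(e/v)\,G$ when $f^*>0$. All constants, including $c_1$, depend only on $n$ in the convex case, and only on $n,d,A$ under (17).*

*Proof* Take $c_1$ small enough that (7) holds. By (8), every rectangle that is current in iteration $T$ and meets $\{F\le\tau\}$ has size at most $8\alpha_*$. If $l\ge3$, cubes of level $l-3$ have size $9\alpha_*$, so all those that meet $\{F\le\tau\}$ have been divided. At most one is divided per iteration. Therefore
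$$T-1\ge27^{-n}vG\qquad\text{if }l\ge3. \tag{19}$$
For $l\le2$ the bound $T\gtrsim vG$ is trivial.

We next construct an admissible $\psi$ with Lipschitz constant $1/\tau$ for which (a) or (b) of Lemma 4.2 holds with $\nu=v$.

*Convex $f$.* We may assume $v<1$ here, since large $v$ is treated separately below. By the Brunn–Minkowski inequality, $r=V^{1/n}$ is concave on $[0,\infty)$. It equals $1$ from $\max F$ onward and is less than $1$ before that. Hence it is continuous and strictly increasing on $[\tau,\max F]$. Define
$$\psi(y)=\begin{cases}y/\tau,&y\le2\tau,\\ 1+r(y-\tau)/r(\tau),&y\ge2\tau.\end{cases}$$
Since $r(0)\ge0$, the right derivative of $r$ at $\tau$ is at most $r(\tau)/\tau$. So $\psi$ is concave, with slopes in $[0,1/\tau]$. A nonconstant convex function has no interior maximizer. Thus $g(c_R)<\max g$ for every $R$, and the right derivative of $\psi$ at $g(c_R)$ is positive. For $w\ge2$,
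$$\{u\le w\}=\{V(F)\le v(w-1)^n\},$$
and this set has volume $\min\{1,v(w-1)^n\}$. This is (a).

*Condition (17).* Put $\rho(s)=(V(s)/v)^{1/d}$ and
$$\psi(y)=\min\Big\{\frac y\tau,\ \inf_{\tau\le s\le\max g}\rho(s)\Big(1+\frac ys\Big)\Big\}.$$
This function is concave, $\psi(0)=0$, $\psi(\tau)=1$, and its slopes lie in $[1/\max g,\,1/\tau]$. Moreover,
$$A^{-1/d}\rho(y)\le\psi(y)\le2\rho(y)\qquad(\tau\le y\le\max g). \tag{20}$$
For the upper bound take $s=y$. For the lower bound use monotonicity when $s\ge y$, and $\rho(y)\le A^{1/d}\rho(s)y/s$ when $s\le y$. The choice $s=\tau$ covers the term $y/\tau$.

Write $V(s-)=\operatorname{vol}\{F<s\}$. As for any distribution function,
$$\operatorname{vol}\{x:V(F(x))\le p\}\le p\le\operatorname{vol}\{x:V(F(x)-)\le p\}\qquad(0\le p\le1).$$
If $u(x)\le w$, then (20) gives $V(F(x))\le V(g(x))\le Avw^d$. Hence $H(w)\le\min\{1,Avw^d\}$.

Conversely, let $w\ge2$ and $p=\min\{1,vw^d/(8^dA)\}$, and suppose that $V(F(x)-)\le p$. If $F(x)\le\tau$, then $u(x)\le2\le w$. Otherwise
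$$V(g(x))\le V(2F(x))\le4^dA\,V(F(x)/2)\le v(w/2)^d,$$
and $u(x)\le w$ by (20). So $H(w)\ge p$, and (b) holds.

*Completion.* Let $\nu_0$ be the constant of Lemma 4.2. If $v>\nu_0$, then $2^{-n}v\le I\le1$ shows that $v$, $I$ and $L$ are all of order one. The result then follows from Theorem 3.1, (9) and the bound $T\gtrsim vG$.

Let $v\le\nu_0$, and apply the lemma with $\Lambda=K/\tau$. Since $v<1$, we have $\tau<K\sqrt n$, so $l\ge3$ for small $c_1$. The cube $D$ in the proof of Theorem 3.1 has size $\alpha_*/3$, and $u(c_D)\le1+\delta/\tau<2$. Thus $D\in\mathcal P(\alpha_*/6)$. By (18) and the lemma, this set is cleared within $\lesssim vG$ iterations, and by then $c_D$ has been sampled. Hence $T\lesssim vG$, and (10) gives $N\lesssim vLG+E$.

Finally, (18) and (19) give $T-1\ge C_0v(\Lambda L^2)^n$ for small $c_1$. The last assertion of Lemma 4.2 yields $N\gtrsim(T-1)L\gtrsim vLG$. ∎

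Up to constants, the number of iterations is the volume of $\{f\le f^*+\tau\}$ measured in grid cells of side $h$. When $f^*>0$, an average iteration divides rectangles of about $\log(e/v)$ different sizes.

### 4.3 Sharpness of the general estimate

One might hope to determine the order of $N$ for all Lipschitz functions from a quantity such as $I$ or $v$. The next theorem shows that no formula that is stable under bounded multiplicative changes of $F$ can do this. It also shows that Theorem 4.3 fails if $d=n$ is allowed in (17).

**Theorem 4.4** *Fix $\epsilon$. For every sufficiently large integer $m$ there are functions $f_1,f_2$ with Lipschitz constant $2$ and common minimum $f^*=9^{-m}/\epsilon$ such that*
$$f_1-f^*\le f_2-f^*\le\tfrac32(f_1-f^*).$$
*Both have $I\asymp m\tau^n$. For all sufficiently small $\delta$, both have $G\asymp\delta^{-n}$, and*
$$N\asymp IG\ \text{ for }f_1,\qquad N\asymp I\log(e/I)\,G\ \text{ for }f_2.$$
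*The implied constants depend only on $n$.*

*Proof* Here $\tau=3^{-2m}$. Define $\varphi(0)=0$, $\varphi(s)=s$ for $s\ge3^{-m}$, and
$$\varphi(s)=\min\{2s-3^{-i-1},\,3^{-i}\}\quad\text{for }3^{-i-1}\le s\le3^{-i},\ i\ge m.$$
Then $\varphi$ has Lipschitz constant $2$, and $s\le\varphi(s)\le3s/2$. Put
$$f_1(x)=f^*+\|x\|_\infty,\qquad f_2(x)=f^*+\varphi(\|x\|_\infty).$$
The least value of $\|x\|_\infty$ on $\Gamma_l$ is $3^{-l}/2$, so $G\asymp\delta^{-n}$ for both functions. For both,
$$I\asymp\int_0^1\Big(\frac{\tau}{s+\tau}\Big)^ns^{n-1}\,ds\asymp m\tau^n,\qquad\log(e/I)\asymp m.$$
The function $f_1$ is convex and has $v=\tau^n$, so Theorem 4.3 gives its cost. For $f_2$ the upper bound is Theorem 3.1, and we prove the lower bound.

Put $k=l-2m-3$, which tends to infinity as $\delta\to0$. For $m\le i\le2m$, let $\mathcal C_i$ be the set of cubes of level $i+k$ contained in $\{2\cdot3^{-i-1}\le\|x\|_\infty\le3^{-i}\}$. For $k\ge1$ we have $|\mathcal C_i|\ge3^{nk-1}$, and $F=3^{-i}$ on these cubes. By (8), a rectangle that is current in iteration $T$ and meets one of them has size at most
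$$8\cdot3^{2m-i}\alpha_*<\alpha_{n(i+k)}.$$
All these cubes are therefore divided before iteration $T$.

Since $f_{\min}\to f^*$, we have $z<f^*$ from some iteration on. For small $\delta$, none of these cubes has been created before that iteration. For $R\in\mathcal C_i$,
$$\frac{f(c_R)-z}{\alpha(R)}=\frac{1+3^i(f^*-z)}{\alpha_{nk}}.$$
When $z<f^*$ this is strictly increasing in $i$, while the size is decreasing in $i$. By (5), members of two different sets $\mathcal C_i$ cannot be potentially optimal in the same iteration. So each iteration divides at most one member of $\bigcup_i\mathcal C_i$, and
$$T-1\ge m3^{nk-1}\gtrsim m\tau^nG.$$

Now take the admissible function $\psi(y)=1+3^m(y-\tau)$. Then $u=1+3^mF$ satisfies (a) of Lemma 4.2 with $\nu=3^{-mn}$, and $\nu\le\nu_0$ for large $m$. For small $\delta$ the lemma gives
$$N\gtrsim(T-1)\,m\gtrsim m^2\tau^nG\asymp I\log(e/I)\,G.\qquad∎$$

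## 5 Conclusion

When $f^*>0$ and the required mesh is small compared with $\epsilon f^*/K$, the cost of DIRECT with tie-breaking is that of grid search multiplied by a factor of order between $I$ and $I\log(e/I)$. Neither bound can be improved for general Lipschitz functions. Under the slightly stronger mesh condition (18), the factor has exact order $v\log(e/v)$ for convex functions and for functions satisfying (17). These formulas give the price of an additive constant in terms of the sublevel sets of the objective.

We have not treated coarser meshes. For the rule that divides all tied rectangles, and for functions on which ties occur, only the lower bound of Theorem 3.1 is established here.

## References

1. Al-Dujaili, A., Suresh, S., Sundararajan, N.: MSO: a framework for bound-constrained black-box global optimization algorithms. J. Glob. Optim. **66**, 811–845 (2016)
2. Bachoc, F., Cesari, T., Gerchinovitz, S.: Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. In: Advances in Neural Information Processing Systems 34 (2021). arXiv:2102.01977
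3. Calvin, J., Gimbutienė, G., Phillips, W.O., Žilinskas, A.: On convergence rate of a rectangular partition based global optimization algorithm. J. Glob. Optim. **71**, 165–191 (2018)
4. Finkel, D.E., Kelley, C.T.: Additive scaling and the DIRECT algorithm. J. Glob. Optim. **36**, 597–608 (2006)
5. Gablonsky, J.M., Kelley, C.T.: A locally-biased form of the DIRECT algorithm. J. Glob. Optim. **21**, 27–37 (2001)
6. Hansen, P., Jaumard, B., Lu, S.-H.: On the number of iterations of Piyavskii's global optimization algorithm. Math. Oper. Res. **16**, 334–350 (1991)
7. Jones, D.R.: The DIRECT global optimization algorithm. In: Floudas, C., Pardalos, P. (eds.) Encyclopedia of Optimization, pp. 431–440. Kluwer, Dordrecht (2001)
8. Jones, D.R., Martins, J.R.R.A.: The DIRECT algorithm: 25 years later. J. Glob. Optim. **79**, 521–566 (2021)
9. Jones, D.R., Perttunen, C.D., Stuckman, B.E.: Lipschitzian optimization without the Lipschitz constant. J. Optim. Theory Appl. **79**, 157–181 (1993)
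10. Lin, S., Uhler, C., Sturmfels, B., Bühlmann, P.: Hypersurfaces and their singularities in partial correlation testing. Found. Comput. Math. **14**, 1079–1116 (2014). arXiv:1209.0285
11. Liu, Q.: Linear scaling and the DIRECT algorithm. J. Glob. Optim. **56**, 1233–1245 (2013)
12. Liu, Q., Yang, G., Zhang, Z., Zeng, J.: Improving the convergence rate of the DIRECT global optimization algorithm. J. Glob. Optim. **67**, 851–872 (2017)
13. Munos, R.: Optimistic optimization of a deterministic function without the knowledge of its smoothness. In: Advances in Neural Information Processing Systems 24, pp. 783–791 (2011)
14. Žilinskas, A.: On strong homogeneity of two global optimization algorithms based on statistical models of multimodal objective functions. Appl. Math. Comput. **218**, 8131–8136 (2012). arXiv:1108.1042
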